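# Minimax Rates for Heterogeneous Proxy Causal Learning with Treatment Bridges Specified up to Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the normalization of a treatment bridge matters when heterogeneous dose responses are learned from proxies. Bozkurt et al. (2026) obtain these responses by fitting a population bridge and normalizing it within subgroups. Their formula is unchanged if the bridge is multiplied by a positive function of treatment and subgroup, so modeling the bridge up to such a factor appears to be enough. We show that it is not.

Suppose that the outcome and the treatment–subgroup density ratio are bounded. Suppose also that three bounded classes of size at most $N$ contain the outcome bridge, the response, and the population treatment bridge times an unknown factor within $\delta\le1/2$ of one. With $n$ observations and $k\ge1+\log_2N$ subgroups, the minimax squared error, in the worst case over classes, is of order

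$$
\min\Big\{1,\frac{\log N}{n}\Big\}+\min\Big\{\delta^2,\frac{\sqrt{\delta^3k\log N}}{n}\Big\}.
$$

The lower bound holds even when the class contains the exact subgroup-specific bridge. For a continuous subgroup variable, two candidates per class can force an error of order $\delta^2$ at every sample size. For binary treatments, an $s$-Hölder factor on $[0,1]^d$, and an arbitrary subgroup distribution, the parametric rate is attainable up to logarithms exactly when $s\ge d/3$.

## 1 Introduction and related work

Hidden confounding biases comparisons between treatments, both in a population and within its subgroups. Proxy causal learning (PCL) removes this bias using two indirect measurements $Z$ and $W$ of the confounder. Causal responses are then identified through an outcome bridge (Miao et al., 2018) or a treatment bridge (Kallus et al., 2021; Cui et al., 2024).

Two treatment bridges identify the response within subgroups $V=v$. The *population* bridge balances treatment against all covariates. The *native* bridge balances it only within each subgroup, as the stabilized weights of Robins et al. (2000) do. Bozkurt et al. (2026) note that the natural loss for the native bridge requires sampling treatments given $V$. They therefore learn the population bridge with a density-ratio-free loss and then self-normalize it. Their analysis charges for error relative to the population bridge, including any error in the factor that self-normalization cancels. It leaves open whether a better loss or estimator could avoid this charge.

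Existing upper bounds do not settle the question. Kallus et al. (2021) estimate scalar population effects when both bridges belong to known classes, without modeling a conditional expectation operator. Their result suggests that an outcome bridge and a native bridge should likewise suffice for subgroups. Without hidden confounding, Zeng et al. (2024) study average effects with many discrete strata, and Robins et al. (2009) and Kennedy et al. (2024) derive rates under smoothness.

Existing impossibility results concern other obstacles. Smucler et al. (2025) and Graham and Rotnitzky (2026) rule out uniform or locally uniform consistency in nonparametric models that allow severe ill-posedness. In our examples the proxies are uniformly informative, and each bridge is bounded and belongs to a known finite list.

We find the exact order of the cost of an unknown normalization. Our contributions are threefold.

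1. Under boundedness and realizability up to scale, we prove matching upper and lower bounds in $(n,k,N,\delta)$. The upper bound permits arbitrary treatment spaces and uses neither a first-stage regression nor an estimated normalizer.
2. For continuous $V$, we show that a correct model for the native bridge does not guarantee uniform consistency. We also show that no bounded loss of fixed order has the density-ratio-free property for this bridge.
3. For binary treatments and arbitrary subgroup distributions, we locate the smoothness threshold for near-parametric estimation at $d/3$.

The proofs borrow several ideas. Hiding a variable inside a conditioning variable follows Robins and Ritov (1997) and Shah and Peters (2020). Masking rare categories with frequent ones comes from distribution testing (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016), as does testing across dyadic scales (Do Ba et al., 2011). Our estimator is assembled from tests in the manner of Birgé (1983), using product statistics like those of Waudby-Smith and Ramdas (2024).

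## 2 Problem setup and target causal function

The data are $n$ independent copies of $O=(Y,A,X,Z,W)$. The outcome $Y$ is real, and the other variables take values in standard Borel spaces. The covariates split as $X=(S,V)$, and $U$ is the hidden confounder. Let $k\le\infty$ be the number of possible values of $V$. The target is

$$
f_0(a,v)=\mathbb E\{Y^{(a)}\mid V=v\},
$$

and the loss is $\|\hat f-f_0\|^2_{L^2(\mathbb P_{A,V})}$. Define

$$
r_{\rm ATE}=\frac{d(\mathbb P_A\otimes\mathbb P_{X,W})}{d\mathbb P_{A,X,W}},\qquad
\lambda_{\rm nat}=\frac{d\mathbb P_{A,V}}{d(\mathbb P_A\otimes\mathbb P_V)},\qquad
r_{\rm CATE}=\frac{d\mathbb P_{S,W\mid V}}{d\mathbb P_{S,W\mid A,V}}=\lambda_{\rm nat}r_{\rm ATE}.
$$

**Assumption 2.1 (Proxy model).**

(i) We have $Y=Y^{(A)}$, $Y^{(a)}\perp A\mid(U,X)$, and $\mathbb P_{X,U}\ll\mathbb P_{X,U\mid A=a}$. The proxies satisfy $Y\perp Z\mid(U,A,X)$ and $W\perp(A,Z)\mid(U,X)$.

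(ii) Both proxies are complete. That is, given $(A,X)$, a square-integrable function of $U$ vanishes if its conditional mean given $Z$, or given $W$, vanishes.

(iii) There are square-integrable bridges with

$$
\mathbb E\{Y-h_0(A,X,W)\mid A,X,Z\}=0,\qquad
\mathbb E\{\varphi_0(A,X,Z)\mid A,X,W\}=r_{\rm ATE}. \tag{1}
$$

These are the identifying conditions of Bozkurt et al. (2026). The next assumption describes what the learner knows. Fix $B\ge2$, $N\ge2$ and $\delta\in[0,1/2]$.

**Assumption 2.2 (Realizability up to scale).** We have $|Y|\le B$ and $\lambda_{\rm nat}\le B$. The learner is given classes $\mathcal C=(\mathcal H,\Phi,\mathcal F)$, each with at most $N$ functions bounded by $B$, such that

$$
h_0\in\mathcal H,\qquad f_0\in\mathcal F,\qquad \lambda\varphi_0\in\Phi
$$

for an unknown function $\lambda(a,v)$ with $|\lambda-1|\le\delta$.

Write $\mathcal P(\mathcal C,\delta)$ for the laws satisfying both assumptions. When $\delta=0$, the class $\Phi$ contains the population bridge. Let $\mathcal P_{\rm nat}(\mathcal C,\delta)$ be the submodel with $\lambda=\lambda_{\rm nat}$. There $\Phi$ contains the native bridge, which solves the second equation in (1) with $r_{\rm CATE}$ on the right. In that submodel, $\delta$ measures the dependence between treatment and subgroup.

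For a model $\mathcal P$, set

$$
\mathfrak R_n(\mathcal P)=\inf_{\hat f}\sup_{\mathbb P\in\mathcal P}\mathbb E\|\hat f-f_0\|^2_{L^2(\mathbb P_{A,V})},
$$

where estimators may be randomized. We write $L=\log N$. Positive constants $c,C$ depend only on $B$, and also on $(s,d)$ in results about smoothness.

## 3 Identification with rescaled bridges

**Outcome and treatment bridge identification.** By Theorem 3.1 and Proposition 3.4 of Bozkurt et al. (2026), Assumption 2.1 gives

$$
f_0(a,v)=\mathbb E\{h_0(a,X,W)\mid V=v\}
=\frac{\mathbb E(Y\varphi_0\mid A=a,V=v)}{\mathbb E(\varphi_0\mid A=a,V=v)}. \tag{2}
$$

The ratio is unchanged when $\varphi_0$ is replaced by $\lambda\varphi_0$. Thus $\delta$ has no effect on identification. It does affect the moments available for choosing among candidates.

**Moments of a rescaled bridge.** Write

$$
\langle g\rangle_v=\int g(a,v)\,d\mathbb P_A(a),\qquad
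\bar\psi(a,v)=\mathbb E\{\psi(a,X,W)\mid V=v\}.
$$

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, let $\varphi=\lambda\varphi_0$. For bounded $\psi$ and $g$,*

$$
\mathbb E\{\varphi\,\psi(A,X,W)\mid V=v\}=\langle\lambda\bar\psi\rangle_v,\qquad
\mathbb E\{\varphi\,g(A,V)Y\mid V=v\}=\langle\lambda gf_0\rangle_v .
$$

All proofs are in the appendices.

## 4 Pairing approach for the heterogeneous dose-response

We test each candidate $\vartheta=(h,f)\in\mathcal H\times\mathcal F$ against every challenger $\vartheta'=(\varphi,g)\in\Phi\times\mathcal F$. The true pairs are $\vartheta_0=(h_0,f_0)$ and $\vartheta_0'=(\lambda\varphi_0,f_0)$.

**Notation and sample splitting.** Put $m=n/4$ and draw $M\sim\mathrm{Poisson}(m)$. If $2M>n$, return any member of $\mathcal F$. Otherwise retain $M$ observations, and attach to each the treatment $A_i'$ of a different unused observation. If $k<\infty$, mark the first retained observation in each occupied subgroup. Also arrange each subgroup's retained observations, in order, into as many disjoint pairs as possible.

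**Single and paired scores.** Let $\Delta=g-f$ and $\varphi_i=\varphi(A_i,X_i,Z_i)$, and set

$$
\zeta_i=\varphi_i\{Y_i-h(A_i,X_i,W_i)\},\qquad R_i(a)=h(a,X_i,W_i)-f(a,V_i).
$$

For an observation $i$ and a pair $(i,j)$, define

$$
\begin{aligned}
G_i&=\Delta(A_i,V_i)\zeta_i+\Delta(A_i',V_i)R_i(A_i'),\\
G_{ij}&=\Delta(A_i,V_i)\{\zeta_i+\varphi_iR_j(A_i)\}+|\Delta(A_i',V_i)|\,R_i(A_i')R_j(A_i').
\end{aligned}
$$

**Lemma 4.1 (Score moments).** *Suppose Assumptions 2.1 and 2.2 hold. Let $\mathbb E_v$ denote expectation for independent observations from subgroup $v$, and put $e=\bar h-f$.*

*(i) If $\vartheta=\vartheta_0$, then $\mathbb E_vG_i=\mathbb E_vG_{ij}=0$ for every challenger.*

*(ii) If $\vartheta'=\vartheta_0'$, then for every candidate*

$$
\mathbb E_vG_i=\langle\lambda\Delta^2+(1-\lambda)\Delta e\rangle_v,\qquad
\mathbb E_vG_{ij}=\langle\lambda\Delta^2+|\Delta|e^2\rangle_v .
$$

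*(iii) Both scores satisfy $|G|\le C_1$ and $\mathbb E_vG^2\le C_1\langle\Delta^2\rangle_v$ for a constant $C_1=C_1(B)$.*

The single score has a bias $(1-\lambda)\Delta e$ that can cancel its signal. The first part of the paired score clears the denominator of the self-normalized doubly robust formula, and so has no such bias. Its second part measures $e$. Repeated subgroups therefore also limit the bias in subgroups that are seen only once.

**Final selection.** With $\eta=1/(8C_1)$, form

$$
\mathcal E_1=\prod_{i\le M}(1+\eta G_i),\qquad
\mathcal E_2=\prod_{i\text{ marked}}(1+\eta G_i),\qquad
\mathcal E_3=\prod_{\text{pairs }(i,j)}(1+\eta G_{ij}).
$$

When $k=\infty$, use only $\mathcal E_1$. The estimator is the response component of

$$
(\hat h,\hat f)\in\arg\min_{\vartheta}\ \max_{\vartheta',\,b}\ \mathcal E_b(\vartheta,\vartheta'). \tag{3}
$$

It does not require knowledge of $\delta$ or of the subgroup probabilities.

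## 5 Minimax-error analysis

Define

$$
\rho=\min\Big\{1,\frac Ln\Big\}+\min\Big\{\delta^2,\frac{\sqrt{\delta^3kL}}n\Big\},
$$

and read the second term as $\delta^2$ when $k=\infty$.

**Theorem 5.1 (Heterogeneous dose-response error).**

*(i) For all classes $\mathcal C$ and all laws in $\mathcal P(\mathcal C,\delta)$, the estimator (3) has risk at most $C\rho$.*

*(ii) If $k<\infty$ and $N\le2^{k-1}$, there are classes $\mathcal C$ with $\mathfrak R_n\{\mathcal P_{\rm nat}(\mathcal C,\delta)\}\ge c\rho$. This holds with $A,Y,Z,U$ taking at most two values and $W$ at most four.*

A class containing the population bridge thus gives error $O(L/n)$ for any subgroup variable. For a class containing the native bridge and a fixed $\delta>0$, the worst-case error is of order $\min\{1,\sqrt{kL}/n\}$. When $L\le n$, the unknown normalization costs only a constant factor exactly when

$$
\delta\lesssim\max\{(L/k)^{1/3},(L/n)^{1/2}\}.
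$$

For continuous $V$, the obstruction survives even if the treatment-side first stage is known.

**Theorem 5.2 (Continuous subgroups).** *For each $\delta\in(0,1/2]$, there are two-element classes $\mathcal C$ and a family $\mathcal P_*\subset\mathcal P_{\rm nat}(\mathcal C,\delta)$ with the following properties. No function in $\mathcal C$ depends on $v$, and $V$ is uniform on $[0,1]$. The conditional law of $(Y,A,Z)$ given $(V,W)$ is one known kernel throughout $\mathcal P_*$. Moreover:*

*(i) $\mathfrak R_n(\mathcal P_*)\ge c\delta^2$ for every $n$.*

*(ii) There are no integer $j$, constant $c'>0$, and loss $\mathcal L(u;O_1,\dots,O_j)$, bounded for each bounded $u$, such that*

$$
\mathbb E\mathcal L(u)-\mathbb E\mathcal L(u_0)\ge c'\|u-u_0\|^2_{L^2(\mathbb P_{A,V,W})}
$$

*for all laws in $\mathcal P_*$, all bounded $u$, and all bounded versions $u_0$ of $r_{\rm CATE}$.*

Lemma 4.1 of Bozkurt et al. (2026) supplies such a loss for $r_{\rm ATE}$, with $j=2$ and $c'=1$. Part (ii) shows that it has no native counterpart.

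Part (i) concerns their error analysis. In $\mathcal P_*$, their second-stage approximation error for the treatment bridge is at most $\|(\lambda-1)r_{\rm ATE}\|^2=O(\delta^2)$. This error disappears if the bridge is judged only up to scale. Nevertheless, every estimator incurs an error of that order.

We next ask how much smoothness of $\lambda$ restores the parametric rate. Let $\mathcal P^s(\mathcal C)\subset\mathcal P(\mathcal C,1/2)$ consist of the laws for which:

- $A$ is binary with $\mathbb P(A=a)\ge1/4$;
- $V$ has an arbitrary distribution on $[0,1]^d$;
- $\lambda(a,\cdot):[0,1]^d\to[1/2,3/2]$ has Hölder-$s$ norm at most $2$.

Here the norm is the maximum of the sup norms of all derivatives of order below $s$ and the Hölder seminorms of the highest such derivatives.

**Theorem 5.3 (Smoothness threshold).** *Let $n\ge2$.*

*(i) If $s\ge d/3$, then $\mathfrak R_n\{\mathcal P^s(\mathcal C)\}\le C\log(nN)(\log n)^3/n$ for all $\mathcal C$.*

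*(ii) If $0<s<d/3$, there are classes with $N=2$, depending on $n$, for which $\mathfrak R_n\{\mathcal P^s(\mathcal C)\}\ge c\,n^{-4s/(s+d)}$. This holds even with $\lambda=\lambda_{\rm nat}$.*

Since $4s/(s+d)<1$ for $s<d/3$, the loss below the threshold is polynomial in $n$. The threshold differs from the average smoothness $d/4$ familiar from doubly robust functionals without hidden confounding (Robins et al., 2009).

## 6 Bridge-normalization stress test

One finite example drives the lower bounds. It has two worlds that agree when subgroups are pooled. World 1 has confounding within subgroups and no treatment effect. World 2 has a treatment effect and no confounding within subgroups.

**Candidate functions.** Let $A,Y,Z,W_1,W_2\in\{-1,1\}$, let $W=(W_1,W_2)$, and take $S$ constant. Put $\epsilon=\delta/10$ and $\bar\epsilon=\epsilon(1-\epsilon^2)$. The candidates are as follows.

| World $\tau$ | Outcome bridge $h^{(\tau)}$ | Native bridge $\varphi^{(\tau)}$ | Response $f^{(\tau)}$ | Subgroup type $T^{(\tau)}$ |
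|---|---|---|---|---|
| 1 | $(w_1-\epsilon^2w_2)/60$ | $1-4\bar\epsilon az$ | $0$ | $w_2$ |
| 2 | $(w_1-w_2+\bar\epsilon a)/60$ | $1$ | $\bar\epsilon a/60$ | $w_1+w_2$ |

**Pooled law.** Define a law $\bar P$ by

$$
\bar p(a,w,z)=\tfrac1{16}\big\{(1+\epsilon aw_1)(1+\epsilon aw_2)+\tfrac14zw_1\big\} \tag{4}
$$

and $\mathbb E(Y\mid a,w,z)=\mu(a,w,z)$. Set $\mu=h^{(2)}$ when $w_1=w_2$. When $w_1=-w_2$, give $\mu$ the unique value for which

$$
\mathbb E_{\bar P}\{\mu-h^{(1)}\mid A,Z,W_2\}=0. \tag{5}
$$

**Light subgroups.** The *light laws* of world $\tau$ are the conditional laws of $\bar P$ given a value of $T^{(\tau)}$. If that value is drawn from its distribution under $\bar P$, one observation has law $\bar P$ in either world. Only repeated observations from a subgroup can distinguish the worlds.

**Heavy subgroups.** The *heavy law* of world $\tau$ is

$$
H^{(\tau)}(y,a,w,z)=\tfrac1{32}\big\{1+\mathbf 1(\tau=1)\bar\epsilon aw_1+\tfrac14zw_1\big\}\big[1+y\{w_1/60+f^{(\tau)}(a)\}\big].
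$$

The two heavy laws differ by $O(\epsilon)$. Assigning them to a few frequent subgroups produces nearly uninformative repeats, which conceal the informative repeats from light subgroups. This masking produces the exponent $3/2$ on $\delta$.

**Proposition 6.1.** *Each light or heavy law of world $\tau$ is the observed law, within a subgroup, of a model satisfying Assumption 2.1(i)–(ii) with $U$ binary or constant. In that subgroup, $h^{(\tau)}$ is an outcome bridge, $\varphi^{(\tau)}$ is a native bridge, and the response is $f^{(\tau)}$. Also, $|2\mathbb P(A=a\mid V)-1|\le2\epsilon$.*

Any assignment of these laws to subgroups therefore has

$$
|\lambda_{\rm nat}-1|\le\frac{4\epsilon}{1-2\epsilon}\le\delta .
$$

Dividing the native bridge by $\lambda_{\rm nat}$ gives a population bridge. The resulting law belongs to $\mathcal P_{\rm nat}(\mathcal C,\delta)$ whenever $\mathcal C$ contains the corresponding candidates.

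## 7 Conclusion

Self-normalization removes the scale of a treatment bridge from identification, but the scale still affects how well the bridge can be selected from data. Under boundedness and realizability, Theorem 5.1 gives the exact order of this effect. It also gives a statistical reason to model the population bridge, as Bozkurt et al. (2026) do: an equally small and correctly specified model for the native bridge can be insufficient.

**Limitations and future work.** The lower bounds are worst-case statements over laws and classes. They do not apply when an accurate outcome-side first stage is also available. The constructions giving $\delta^{3/2}$ and $d/3$ use very unequal subgroup probabilities, so better rates may hold for regular designs. Below $s=d/3$ we prove a lower bound without a matching upper bound. Finally, our estimators search over the classes, and we make no claim about computational efficiency.

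## Appendix A. Error bound for the pairing estimator

### A.1 Moment identities

*Proof of Lemma 3.1.* For bounded $t(V)$, the treatment bridge equation and a change of measure give

$$
\mathbb E\{t(V)\varphi\psi\}=\mathbb E\{t(V)\lambda r_{\rm ATE}\psi\}=\mathbb E\{t(V)\langle\lambda\bar\psi\rangle_V\}.
$$

This is the first identity. In the second, the outcome bridge equation lets us replace $Y$ by $h_0$. Apply the first identity to $\psi=gh_0$, and use $\bar h_0=f_0$ from (2). ∎

*Proof of Lemma 4.1.* For each $a$, we have $\mathbb E_vR_i(a)=e(a,v)$. Within a subgroup, $O_i$, $O_j$ and $A_i'$ are independent.

If $\vartheta=\vartheta_0$, then $e=0$ by (2), and $\mathbb E(\zeta_i\mid A_i,V_i)=0$ by (1). This proves (i).

If $\vartheta'=\vartheta_0'$, then $f_0-\bar h=\Delta-e$. Lemma 3.1 gives

$$
\mathbb E_v\{\Delta\zeta_i\}=\langle\lambda\Delta(\Delta-e)\rangle_v,\qquad
\mathbb E_v\{\Delta\varphi_iR_j(A_i)\}=\langle\lambda\Delta e\rangle_v .
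$$

The terms involving $A_i'$ have means $\langle\Delta e\rangle_v$ in $G_i$ and $\langle|\Delta|e^2\rangle_v$ in $G_{ij}$. Adding proves (ii).

Both scores are bounded in absolute value by $C\{|\Delta(A_i,V_i)|+|\Delta(A_i',V_i)|\}$. Since $\lambda_{\rm nat}\le B$, (iii) follows. ∎

### A.2 Proof of Theorem 5.1(i)

The event $2M>n$ has probability at most $\exp(-cn)$, and the loss is at most $4B^2$. We may therefore analyze the procedure with an unlimited supply of observations, at an additive cost $C/n$. When $k<\infty$, the subgroup counts are then independent Poisson variables with means $x_v=m\mathbb P(V=v)$. Put

$$
q_v=1-\exp(-x_v),\qquad \omega_v=\min(x_v,x_v^2).
$$

**Step 1: the true challenger gains against a wrong candidate.** Take $\vartheta'=\vartheta_0'$. We have $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$. Together with $\lambda\ge1/2$ and Lemma 4.1, this yields

$$
\begin{aligned}
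\mathbb E_v(1+\eta G_i)^{-1}&\le1-\eta\alpha_v,&\alpha_v&=\langle\Delta^2/4-\delta|\Delta e|\rangle_v,\\
\mathbb E_v(1+\eta G_{ij})^{-1}&\le1-\eta\beta_v,&\beta_v&=\langle\Delta^2/4+|\Delta|e^2\rangle_v.
\end{aligned}
$$

In particular, $0\le\eta\beta_v\le1$.

For $K\sim\mathrm{Poisson}(x)$ and $t\in[0,1]$, we claim that

$$
\mathbb E(1-t)^{\lfloor K/2\rfloor}\le\exp\{-t\min(x,x^2)/12\}. \tag{6}
$$

If $x\le1$, the left side is at most $1-t\,\mathbb P(K\ge2)\le\exp(-tx^2/6)$. If $x>1$, then $K$ dominates a sum of $\lfloor x\rfloor\ge x/2$ independent Poisson(1) variables. Superadditivity of $\lfloor\cdot/2\rfloor$ then gives (6).

Independence and (6) imply $\mathbb E\,\mathcal E_b(\vartheta,\vartheta_0')^{-1}\le\exp\{-\eta\Gamma_b(\vartheta)\}$, where

$$
\Gamma_1=m\,\mathbb E\alpha_V,\qquad \Gamma_2=\sum_vq_v\alpha_v,\qquad \Gamma_3=\tfrac1{12}\sum_v\omega_v\beta_v .
$$

**Step 2: selection.** Lemma 4.1(i) gives $\mathbb E\,\mathcal E_b(\vartheta_0,\vartheta')=1$. By Markov's inequality and a union bound, with probability at least $1-6N^2\exp(-\ell)$,

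$$
\log\mathcal E_b(\vartheta_0,\vartheta')\le\ell,\qquad
\log\mathcal E_b(\vartheta,\vartheta_0')\ge\eta\Gamma_b(\vartheta)-\ell
$$

for all $b,\vartheta,\vartheta'$. On this event the minimizer in (3) has $\Gamma_b\le2\ell/\eta$ for every product that is used. From now on, $\Delta$ and $e$ refer to that minimizer.

**Step 3: removing the bias.** Since $|e|\le2B$, we have $\delta|\Delta e|\le\Delta^2/8+C\delta^2$. The bound on $\Gamma_1$ gives

$$
\mathbb E\langle\Delta^2\rangle_V\le C(\ell/n+\delta^2), \tag{7}
$$

where the expectation is over $V$ only.

Now let $k<\infty$. Either $\delta|\Delta e|\le\Delta^2/8$, or $|\Delta|\le8\delta|e|\le16B\delta$. In both cases,

$$
\delta|\Delta e|\le\Delta^2/8+C\delta^{3/2}|\Delta|^{1/2}|e|.
$$

Because $q_v^2\le\omega_v$, Cauchy–Schwarz and the bound on $\Gamma_3$ give

$$
\sum_vq_v\langle|\Delta|^{1/2}|e|\rangle_v
\le\Big(k\sum_v\omega_v\langle|\Delta|e^2\rangle_v\Big)^{1/2}\le C\sqrt{k\ell}.
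$$

The bounds on $\Gamma_2$ and $\Gamma_3$ now yield

$$
\sum_vq_v\langle\Delta^2\rangle_v\le C\big(\ell+\sqrt{\delta^3k\ell}\big),\qquad
\sum_v\omega_v\langle\Delta^2\rangle_v\le C\ell .
$$

Since $x_v\le2q_v+\omega_v$, we conclude that

$$
\mathbb E\langle\Delta^2\rangle_V\le C\big(\ell+\sqrt{\delta^3k\ell}\big)/n. \tag{8}
$$

The loss is at most $\min\{4B^2,B\,\mathbb E\langle\Delta^2\rangle_V\}$. Take the smaller of (7) and (8), set $\ell=\log(6N^2)+t$, and integrate the tail bound over $t\ge0$. This gives risk at most $C\rho$. ∎

## Appendix B. Lower bounds

Throughout this appendix, $\epsilon\le1/20$.

### B.1 Proof of Proposition 6.1

**The pooled law is well defined.** We have $16\bar p\in[0.65,1.36]$ and $60|h^{(1)}|\le1.01$. On $w_1=w_2$, we also have $60|h^{(1)}-h^{(2)}|\le1.06$. Equation (5) therefore gives

$$
60|\mu|\le1.01+(1.36/0.65)(1.06)<4,
$$

so $|\mu|\le1/15$. Summing (4) gives

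$$
\mathbb E_{\bar P}(W_2\mid A,Z)=\epsilon A,\qquad
\bar p(w)=\frac{1+\epsilon^2w_1w_2}{4},\qquad
\mathbb E_{\bar P}(Z\mid a,w)=\frac{w_1/4}{(1+\epsilon aw_1)(1+\epsilon aw_2)}. \tag{9}
$$

Also, $|\mathbb E_{\bar P}(A\mid w)|=\epsilon|w_1+w_2|/(1+\epsilon^2w_1w_2)\le2\epsilon$. Types are functions of $W$, so the propensity bound holds for every light law.

**Outcome bridges for light laws.** In world 1, the bridge equation is (5). For world 2, note that

$$
60(h^{(1)}-h^{(2)})=(1-\epsilon^2)(w_2-\epsilon a).
$$

By (9), this has mean zero given $(A,Z)$. Combining with (5) gives $\mathbb E_{\bar P}(\mu-h^{(2)}\mid A,Z)=0$. The integrand vanishes on $T^{(2)}=\pm2$, so its conditional mean also vanishes on $T^{(2)}=0$. Thus $h^{(2)}$ is a bridge for each type.

The formula for $\bar p(w)$ gives $\mathbb E(W_1\mid W_2)=\epsilon^2W_2$ and $\mathbb E(W_1-W_2\mid T^{(2)})=0$. Hence $\mathbb E\{h^{(\tau)}(a,W)\mid T^{(\tau)}\}=f^{(\tau)}(a)$.

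**Native bridges for light laws.** The function $\bar p(a,w)$ is symmetric in $(w_1,w_2)$. Therefore $A\perp W\mid T^{(2)}$, and the native ratio in world 2 equals one. In world 1 the native ratio is

$$
r^{(1)}(a,w)=\frac{1+\epsilon^2w_1w_2}{1+\epsilon aw_1}
=1-\frac{\bar\epsilon aw_1}{(1+\epsilon aw_1)(1+\epsilon aw_2)}. \tag{10}
$$

By (9), this equals $\mathbb E(\varphi^{(1)}\mid a,w)$.

**Latent models for light laws.** For the types $T^{(2)}=\pm2$, the proxy $W$ is constant and $\mu$ does not depend on $z$. A constant $U$ satisfies Assumption 2.1(i)–(ii).

In each of the other three types, $W$ is determined by $W_1$. Put $\theta(a,z)=\mathbb E(W_1\mid a,z,\text{type})$. By (4),

$$
\theta=\epsilon a+\frac z{4(1+\epsilon aw_2)}\quad\text{in world 1},\qquad
\theta=\frac z{4(1-\epsilon^2)}\quad\text{in world 2}.
$$

Thus $|\theta|\le1/3$ and $\theta(a,1)-\theta(a,-1)\ge0.47$.

Draw $(A,Z)$ from its law within the type. Then draw signs $U$ and $W_1$ with

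$$
\mathbb E(U\mid A,Z)=2\theta(A,Z),\qquad \mathbb E(W_1\mid U,A,Z)=U/2 .
$$

This reproduces the law of $(A,W,Z)$ and gives $W\perp(A,Z)\mid U$. Every value of $(U,A,Z,W_1)$ has positive probability, so overlap holds. Given $A$, each proxy is dependent on the binary variable $U$, so both are complete.

It remains to generate $Y$. Bayes' rule gives

$$
u_z:=\mathbb E(U\mid a,z,w_1)=\frac{2\theta+w_1/2}{1+w_1\theta}.
$$

Its derivative in $\theta$ is $(3/2)(1+w_1\theta)^{-2}\ge27/32$. Hence $u_1-u_{-1}\ge1/3$.

For each $(a,w)$, let $\nu(a,\cdot,w)$ be the affine function taking the value $\mu(a,w,z)$ at $u_z$, for $z=\pm1$. Its slope is at most $6/15$ in absolute value, so $|\nu|\le13/15$ on $[-1,1]$. Using independent noise, let $Y^{(a)}$ be a sign with mean $\nu(a,U,W)$.

Then $\mathbb E(Y\mid a,w,z)=\mu(a,w,z)$, so the full observed law is reproduced. Moreover, $(Y^{(a)},W)\perp(A,Z)\mid U$, which gives the remaining independence conditions. By (2), the response is $f^{(\tau)}$.

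**Heavy laws.** Take $U=W_1$, and let $Y^{(a)}$ be a sign with mean $U/60+f^{(\tau)}(a)$, generated with independent noise. Both $A$ and $U$ are uniform, and $W_2$ is an independent uniform sign. The response is therefore $f^{(\tau)}$, and $h^{(\tau)}$ is an outcome bridge. Both proxies are complete, since $W$ reveals $U$ and $\mathbb E(U\mid a,z)$ depends on $z$.

In world 2, $A\perp W$ and the native ratio is one. In world 1,

$$
\mathbb E(\varphi^{(1)}\mid a,w)=1-\frac{\bar\epsilon aw_1}{1+\bar\epsilon aw_1}=\frac1{1+\bar\epsilon aw_1},
$$

which is the native ratio. ∎

### B.2 Proof of Theorem 5.1(ii)

It suffices to prove a lower bound for each term of $\rho$ separately. Put $J=\lfloor\log_2N\rfloor$.

**First term.** Let $V$ be uniform on $J$ points, let $A$ be an independent uniform sign, and make $U,W,Z$ constant. In subgroup $v$, give the sign $Y$ mean $\sigma_v\gamma$, where $\sigma\in\{-1,1\}^J$ and $\gamma^2=c\min(1,J/n)$. Take $\Phi=\{1\}$, and let $\mathcal H=\mathcal F$ contain these $2^J$ mean functions.

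Changing one $\sigma_v$ gives Kullback–Leibler divergence at most $Cn\gamma^2/J$ between the sample laws. For small $c$, Assouad's lemma gives risk at least a constant multiple of $\gamma^2$.

**Second term: the prior.** Put $k'=\lfloor(k-1)/J\rfloor$, so that $k/4\le Jk'\le k$. If $k'\epsilon^3<1$, the second term of $\rho$ is at most a constant times the first. Assume therefore that $k'\epsilon^3\ge1$. For a small constant $c_1\le1$, set

$$
x=\min\{n/k,\ c_1(k'\epsilon)^{-1/2}\},\qquad \pi=x^2/\epsilon .
$$

Then $\pi\le x\le\epsilon$.

Form $J$ blocks of $k'$ subgroups. Give block $j$ an independent uniform world $\tau_j\in\{1,2\}$. Then treat each subgroup in that block independently:

- With probability $\pi$, give it weight $1$ and the heavy law of world $\tau_j$.
- Otherwise, give it weight $x$ and a light law of world $\tau_j$, with its type drawn under $\bar P$.

Add one subgroup with weight $8n$ and law $H^{(2)}$. Let $\Lambda$ be the total weight, and divide the weights by $\Lambda$ to obtain $\mathbb P_V$. Note that $\mathbb E\Lambda\le8n+k(x+\pi)\le10n$.

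The outcome bridge, native bridge and response depend only on $(\tau_1,\dots,\tau_J)$. They therefore range over classes of size at most $2^J\le N$. By Proposition 6.1, every law drawn from this prior belongs to $\mathcal P_{\rm nat}(\mathcal C,\delta)$.

**Information in one subgroup.** Consider the experiment in which each subgroup supplies a Poisson number of observations, with mean equal to its weight. Let $Q_\tau$ be the law of one subgroup's observation sequence in world $\tau$, averaged over the prior. Let $Q'$ use the light laws of world 2 and the heavy law of world 1. Write $d_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$.

Both heavy laws are at least $1/64$ at every point, and they differ pointwise by $O(\epsilon)$. By joint convexity and subadditivity over products,

$$
d_H^2(Q',Q_2)\le\pi\,d_H^2(H^{(1)},H^{(2)})\le C\pi\epsilon^2 .
$$

Let $M_{\tau,i}$ be the law of $i$ observations from one light subgroup with a random type. Then $M_{1,i}=M_{2,i}$ for $i\le1$. For a sequence $o$ of length $i$,

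$$
|Q'(o)-Q_1(o)|\le\frac{x^i}{i!}|M_{2,i}(o)-M_{1,i}(o)|,\qquad
Q_1(o)\ge\frac{\pi}{3\cdot64^i\,i!}.
$$

Since $\sum_o\{M_{2,i}(o)-M_{1,i}(o)\}^2\le2$, it follows that

$$
d_H^2(Q',Q_1)\le\chi^2(Q'\|Q_1)\le\frac6\pi\sum_{i\ge2}\frac{(64x^2)^i}{i!}\le\frac{Cx^4}\pi .
$$

The triangle inequality and the choice of $\pi$ give $d_H^2(Q_1,Q_2)\le C\epsilon x^2$. Hence, for small enough $c_1$,

$$
\mathrm{TV}(Q_1^{\otimes k'},Q_2^{\otimes k'})\le(Ck'\epsilon x^2)^{1/2}\le1/5 .
$$

The other blocks are independent of block $j$ and of $\tau_j$. Every guess of $\tau_j$ in the Poisson experiment is therefore wrong with probability at least $2/5$.

**Return to estimation.** Let $\hat f$ be an estimator based on $n$ observations. If the Poisson experiment supplies at least $n$ observations, apply $\hat f$ to $n$ of them, chosen in random order without replacement. Given the law and the total count, these form an i.i.d. sample from that law.

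By Chebyshev's inequality for the added subgroup, the count is below $n$ with probability at most $1/6$. By Markov's inequality, $\Lambda>100n$ with probability at most $1/10$.

Guess $\tau_j$ by choosing the response nearest to $\hat f$ in unweighted squared distance over the $2k'$ pairs $(a,v)$ of block $j$. With probability at least $2/5-1/6-1/10=2/15$, the guess is wrong, the count is at least $n$, and $\Lambda\le100n$.

On that event, the unweighted squared error in the block is at least $2k'(\bar\epsilon/120)^2$. Each pair $(a,v)$ has probability at least $x/(400n)$. Summing over blocks, the maximal risk of $\hat f$ is at least

$$
c\,\frac{Jk'x\epsilon^2}{n}\ \ge\ c\min\Big\{\delta^2,\frac{\sqrt{\delta^3kL}}n\Big\}.\qquad∎
$$

### B.3 Proof of Theorem 5.2

Take the two-element classes from the table in Section 6. For an integer $K$, divide $[0,1]$ into $K$ equal intervals. Choose one world $\tau$, and give every interval a light law of that world. Let $\mathcal P_*$ contain all such laws, for all $K$, with $V$ uniform.

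Types are functions of $W$. The kernel of $(Y,A,Z)$ given $(V,W)$ is therefore always that of $\bar P$ given $W$.

Draw the interval types independently under $\bar P$. Given that $n$ observations fall in distinct intervals, their values of $(Y,A,W,Z)$ are i.i.d. $\bar P$ in either world. The two mixture laws of the sample thus have total variation distance at most $n^2/K$.

For (i), take $K\ge2n^2$. The responses differ by $\bar\epsilon/60$ in absolute value everywhere, and $\mathbb P_{A,V}$ dominates half the uniform law. Choosing the response nearest to $\hat f$ under the uniform law gives a test of the two mixtures. Its average error probability is at least $1/4$, so the maximal risk is at least $c\delta^2$.

For (ii), the functions $r^{(1)}$ and $1$ are versions of the native ratio in worlds 1 and 2, respectively. By (10), $|r^{(1)}-1|\ge\epsilon/2$ everywhere. If the loss existed, the bounded statistic $\mathcal L(1)-\mathcal L(r^{(1)})$ would have mean at least $c'\epsilon^2/4$ under every law of world 1. It would have mean at most $-c'\epsilon^2/4$ under every law of world 2. This contradicts the total variation bound $j^2/K$ as $K\to\infty$. ∎

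## Appendix C. Smoothness threshold

### C.1 Proof of Theorem 5.3(ii)

Divide $[0,1]^d$ into $k=r^d$ equal cubes, with $r\ge2$. Take the laws from Theorem 5.1(ii) with $N=2$ and $\delta=c_2r^{-s}$. Spread each subgroup uniformly over the concentric cube of half the side length.

The position within this smaller cube carries no information. Averaging an estimator over it cannot increase the loss. Hence the lower bound of Theorem 5.1(ii) still applies.

Extend $\lambda_{\rm nat}-1$ from each smaller cube by a rescaled smooth bump with values in $[0,1]$, supported inside its parent cube. The extension has Hölder-$s$ norm at most $C\delta r^s$, which is at most one for small $c_2$. All these laws therefore belong to $\mathcal P^s(\mathcal C)$, and

$$
\mathfrak R_n\{\mathcal P^s(\mathcal C)\}\ge c\min\{r^{-2s},\ r^{(d-3s)/2}/n\}.
$$

Taking $r=\lceil n^{2/(s+d)}\rceil$ proves the claim. ∎

### C.2 Proof of Theorem 5.3(i)

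**A conditional mean test.** We use the following result of Chan et al. (2014). Given $C\max\{K^{2/3}t^{-4/3},K^{1/2}t^{-2}\}$ samples from each of two distributions on $K$ points, one can distinguish equality from $\ell_1$ distance at least $t$, with error probability at most $1/3$. This sample size is at most $CK^{2/3}t^{-2}$.

Suppose we observe $m'$ copies of $(I,\xi)$, where $I$ takes $K$ values and $|\xi|\le C_2$. Draw a sign $\sigma$ with conditional mean $\xi/C_2$. The laws of $(I,\sigma)$ and $(I,-\sigma)$ have $\ell_1$ distance $2\mathbb E|\mathbb E(\xi\mid I)|/C_2$. Sample splitting and majority voting therefore give, for $\ell\ge1$, a test with error probability at most $\exp(-\ell)$ of

$$
\mathbb E(\xi\mid I)=0\qquad\text{against}\qquad \mathbb E|\mathbb E(\xi\mid I)|\ge CK^{1/3}\sqrt{\ell/m'}. \tag{11}
$$

If the right side exceeds $C_2$, the test always accepts.

**The estimator.** Use $\zeta$, $R$ and $\Delta$ as in Section 4, now with all $n$ observations. Put $\ell=C\log(nN)$ and $\bar\jmath=\lceil s^{-1}\log_2n\rceil$.

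For each candidate, challenger and treatment $a$, consider the sets

$$
\mathcal G=\{v:\ \pm\Delta(a,v)\in(\gamma,2\gamma]\},
$$

where the sign is fixed and $\gamma\in[1/n,2B]$ is a power of two. On the $m_{\mathcal G}$ observations with $V\in\mathcal G$, run (11) for the following choices:

- A constant $I$, with $\xi=R(a)$.
- For each $0\le j\le\bar\jmath$, the dyadic cube $I$ of side $2^{-j}$ containing $V$, with $\xi=\mathbf 1(A=a)\,\zeta\,\psi\{2^j(V-c_I)\}$. Here $c_I$ is the cube's center, and $\psi$ ranges over monomials of degree below $s$.

Return the response of any candidate that passes all its tests. If there is none, return any member of $\mathcal F$.

There are at most $CN^4(\log n)^2$ tests. Apply (11) conditionally on the counts, and a Chernoff bound to the counts themselves. With probability at least $1-1/n$, no test errs and every set satisfies

$$
n\mathbb P(V\in\mathcal G)\le2m_{\mathcal G}+C\ell .
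$$

We work on this event. The true candidate passes, because each of its variables $\xi$ has mean zero given $V$.

**Error of a surviving candidate.** Consider its tests against the true challenger. Put $b(v)=\{\mathbb P(A=a)\lambda(a,v)\}^{-1}$, which has Hölder-$s$ norm at most $C$. Lemma 3.1 gives

$$
\mathbb E\{b(V)\mathbf 1(A=a)\zeta+R(a)\mid V\}=\Delta(a,V). \tag{12}
$$

Take Taylor polynomials of $b$ on the dyadic cubes, and telescope across levels. This gives

$$
b=\sum_{j=0}^{\bar\jmath}b_j+O(1/n)
$$

uniformly. On each level-$j$ cube, $b_j$ is a polynomial in $2^j(v-c_I)$ of degree below $s$. Its sup norm, and hence each coefficient, is $O(2^{-js})$.

Average (12) over $V\in\mathcal G$, and use the fact that every test accepted. For $m_{\mathcal G}\ge1$,

$$
\gamma\le\frac Cn+C\sqrt{\frac{\ell}{m_{\mathcal G}}}\sum_{j=0}^{\bar\jmath}2^{-js}2^{jd/3}
\le\frac Cn+C\log n\sqrt{\frac{\ell}{m_{\mathcal G}}},
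$$

where the last step uses $s\ge d/3$. Together with the bound on the counts, this gives

$$
\gamma^2\,\mathbb P(V\in\mathcal G)\le C\ell(\log n)^2/n .
$$

The same inequality follows directly from the count bound when $m_{\mathcal G}=0$.

For each treatment, $O(\log n)$ such sets cover all points with $|\Delta|>2/n$. The loss is therefore at most $C\ell(\log n)^3/n$. The exceptional event adds at most $4B^2/n$ to the risk. ∎
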